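# Central symmetry and self-propulsion of a two-part swimmer in a 2-D or 3-D Navier–Stokes fluid

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the smallest swimmer in the model of Cannarsa and Khapalov: two translates of a bounded set $S$ of finite perimeter, joined by one controlled elastic link. The fluid fills $\mathbb R^d$ and is initially at rest. We ask for which $S$ this swimmer can swim. Its center of mass never moves if $S$ is centrally symmetric, or if the fluid obeys the nonstationary Stokes equations. For the 2-D Navier–Stokes equations, we prove that every other shape can travel arbitrarily far with arbitrarily small controls, from any initial position with separated parts. In 3-D, every other shape achieves a nonzero displacement from almost every such position, and travels arbitrarily far if it is a solid of revolution about the link. Finally, the micromotions from an open set of initial positions determine $S$.

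## 1. Problem formulation and main results

The swimmers of Cannarsa and Khapalov [2] consist of translates of one set $S$, each identified with the fluid it occupies. The locomotion theorems of [2] use $d$ controls, whose first-order effects on the center of mass must be linearly independent. Example 6.2 there mentions that, when these effects vanish, the flow stirred up by the swimmer might still carry it along. We ask for which shapes this happens, in the case of two parts and one control.

To exclude wall effects, we let the fluid fill $\mathbb R^d$, $d=2,3$. We scale the viscosity to one and put
$$\varphi=\chi_S/|S|,\qquad \ell=z_1-z_2,\qquad c=(z_1+z_2)/2 .$$
With the factor $|S|$ absorbed in the control $v$, the model reads
$$
\begin{cases}
u_t-\Delta u+(u\cdot\nabla)u+\nabla p=-v(t)\,\ell(t)\,\big(\varphi(x-z_1)-\varphi(x-z_2)\big),\\
\operatorname{div}u=0,\qquad u(0,\cdot)=0,\\
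\dot z_i=\int\varphi(x-z_i)\,u(t,x)\,dx,\qquad z_i(0)=z_i^0 .
\end{cases}\tag{1.1}
$$
Solutions are mild solutions, continuous in time with values in $L^2\cap L^\infty$. Sets are identified up to null sets. We assume the following throughout.

**(H1)** $S\subset B_r(0)$ has positive measure, its center of mass is the origin, and $|\ell^0|>2r$.

**(H2)** $S$ has finite perimeter, that is, $|S\,\triangle\,(S+y)|\le C|y|$ for all $y$.

The thickness hypothesis of [2] implies (H2). As in (H1) of [2], the parts keep their orientation. Set
$$\|u\|_*=\sup_{t\ge0}\big((1+t)\|u(t)\|_2+(1+t)^{3/2}\|u(t)\|_\infty\big).$$
A control $v\in C_c^\infty(0,\infty)$ is *admissible* if the solution is global, $\|u\|_*<\infty$, and $|\ell(t)|>2r$ for $0\le t\le\infty$. The limit $z(\infty)$ exists because $\|u\|_*<\infty$. An admissible control is a *stroke* if $|\ell(\infty)|=|\ell^0|$. A stroke thus returns the fluid to rest and the link to its length, though not necessarily to its direction.

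**Theorem 1 (No self-propulsion).** *For every control, $c(t)=c^0$ as long as the solution exists, in each of two cases:*

(a) *$S=-S$;*

(b) *$S$ is arbitrary and the term $(u\cdot\nabla)u$ is dropped.*

*In case (b) the trajectories depend on $S$ only through $\varphi*\check\varphi$, where $\check\varphi(x)=\varphi(-x)$.*

Our main result is that in the plane there is no other obstruction.

**Theorem 2 (Locomotion: 2-D case).** *Let $d=2$ and $S\ne-S$. For every initial position there is $L_1$ with the following property. For all $\varepsilon,R>0$ there is a stroke such that*
$$|v(t)|\le\varepsilon,\qquad |\ell(t)|<L_1\ \text{ for all }t,\qquad |c(\infty)-c^0|>R .$$

**Theorem 3 (Locomotion: 3-D case).** *Let $d=3$ and $S\ne-S$.*

(a) *For all $\ell^0$ outside a null set, and every $\varepsilon>0$, there is a stroke with $|v|\le\varepsilon$ and $c(\infty)\ne c^0$.*

(b) *If $S$ is invariant under rotations about $\mathbb R\ell^0$, the conclusion of Theorem 2 holds.*

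The null set in (a) can be nonempty (Example 7.2). Our strokes contain long pauses, and we claim no lower bound on the speed.

**Theorem 4 (Micromotions determine the shape).** *Let $S,\tilde S$ satisfy (H1)–(H2), let $T>0$, and let $\mathcal O\subset\{|\ell|>2r\}$ be open and nonempty. Suppose that for every $\ell^0\in\mathcal O$, every $v\in C_c^\infty(0,T)$ and all small $h$, the control $hv$ gives both swimmers the same trajectories on $[0,T]$. Then $S=\tilde S$.*

The proofs rest on the displacement at second order in the amplitude of the control. It is governed by a thrust $Q(\omega,\ell)$ depending on the frequency $\omega$. We expand $Q$ for large $|\ell|$ and then examine the poles of the coefficients at $\omega=0$. Suitable poles depend only on the first nonzero odd moment of $S$, and we show that they cannot all vanish.

Section 2 treats small controls and proves Theorem 1. Section 3 expands the thrust. Theorems 2, 3 and 4 are proved in Sections 4, 5 and 6. Section 7 contains examples.

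**Prior related results.** Models of this type are due to Khapalov [9]; see [10] for well-posedness in bounded domains. Purcell's scallop theorem [14] forbids swimming with one degree of freedom when there is no inertia. Its breakdown with inertia has been studied by formal expansions and numerically, for instance in [11], and in [3] for a pair of unequal spheres. Asymmetry alone does not guarantee a thrust at a given order: for oscillating near-spheres, the thrust vanishes at first order in the asphericity and the Reynolds number [13].

The closest rigorous results are those of Galdi [5] and Galdi, Muha and Radošević [6], for bodies with periodic boundary data or periodic deformations in $\mathbb R^3$. The criterion in [6] is that a second-order thrust vector be nonzero, and this vector is evaluated numerically for a deforming ball. We know of no earlier characterization of the shapes that can swim by fluid inertia. Our theorems concern model (1.1), and do not cover the impermeable bodies of [5, 6].

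Computing the thrust by testing the Reynolds stress against a steady Stokes flow is classical [3, 4, 6]. The fixed-point scheme in Section 2 is Kato's [8]. The contrast between Theorems 1(b) and 4 is analogous to that between the covariogram of a set [1] and its triple correlation [7].

## 2. Micromotions and reachable positions. Proof of Theorem 1

Let $P$ be the Leray projection, and set $\mathcal BM(t)=\int_0^te^{(t-s)\Delta}P\operatorname{div}M(s)\,ds$. The kernel of $e^{t\Delta}P\operatorname{div}$ is bounded by $C(\sqrt t+|x|)^{-d-1}$ [12, Ch. 11]. Splitting the integral at $t/2$, and using the $L^1$ norm on the first half when $t\geq1$, gives
$$\|\mathcal BM\|_*\le C\sup_{s\ge0}\ \max_{q=1,2,\infty}(1+s)^{5/2-1/q}\|M(s)\|_q .\tag{2.1}$$
In particular $\|\mathcal B(u\otimes w)\|_*\le C\|u\|_*\|w\|_*$.

The difference $\varphi(\cdot-y)-\varphi(\cdot-y')$ is the divergence of a field of norm at most $C|y-y'|$ in $L^1\cap L^\infty$. Hence the force in (1.1) has the form $v\operatorname{div}M(z)$, and the fluid equation is
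$$u=\mathcal B\big(vM(z)-u\otimes u\big).\tag{2.2}$$
For bounded $\ell,\ell'$, it also follows that $\operatorname{div}(M(z)-M(z'))$ is the divergence of a tensor of norm at most $C|z-z'|$ in $L^1\cap L^\infty$. By (H2), the equation for $z_i$ has Lipschitz constant $C\|u(t)\|_\infty$. Uniqueness for (1.1) follows from Gronwall's lemma.

Let $K(t,\cdot)$ be the matrix kernel $e^{t\Delta}P(\varphi*\check\varphi)$. **It is even in $x$, whatever $S$ is.** Since $\varphi*\check\varphi$ is Lipschitz with compact support,
$$\|\nabla K(t)\|_\infty+\|\nabla^2K(t)\|_\infty\le\kappa(t):=Ct^{-1/2}(1+t)^{-d/2},\qquad\kappa\in L^1(0,\infty).$$
Equation (2.2) gives
$$
\begin{aligned}
\dot z_i(t)={}&-\int_0^tv(s)\big[K(t-s,z_i(t)-z_1(s))-K(t-s,z_i(t)-z_2(s))\big]\ell(s)\,ds\\
&-\int\varphi(x-z_i(t))\,\mathcal B(u\otimes u)(t,x)\,dx .
\end{aligned}\tag{2.3}
$$
Sum the first line over $i$. The four kernels form two pairs with opposite signs, and in each pair the arguments add up to $2(c(t)-c(s))$. As $K$ is even, the sum is bounded by
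$$C\int_0^t|v(s)|\,|\ell(s)|\,\kappa(t-s)\,|c(t)-c(s)|\,ds .\tag{2.4}$$

**Proof of Theorem 1.** In case (a), the triple $\big(-u(t,2c^0-x),\,2c^0-z_2,\,2c^0-z_1\big)$ solves the same problem, so uniqueness gives $c=c^0$. In case (b), the second line of (2.3) is absent. What remains is a uniquely solvable system involving only $K$, and (2.4) with Gronwall's lemma gives $c=c^0$. ⋄

Write $\ell^0=Le$ with $|e|=1$, and $\varphi_i=\varphi(\cdot-z_i^0)$. For $a\in\mathbb R^d$ put
$$y_t=e^{t\Delta}P\big((\varphi_1-\varphi_2)e\big),\qquad w_t=e^{t\Delta}P\big((\varphi_1+\varphi_2)a\big),\qquad u^{(1)}(t)=-L\int_0^tv(s)\,y_{t-s}\,ds .$$
The matrix
$$\mathcal M(\ell)=\int_0^\infty\big(K(t,0)-K(t,\ell)\big)dt=\int\frac{1-\cos\xi\cdot\ell}{(2\pi)^d|\xi|^2}\,|\hat\varphi|^2\Big(I-\frac{\xi\otimes\xi}{|\xi|^2}\Big)d\xi$$
is positive definite, and smooth for $|\ell|>2r$.

**Lemma 2.1.** *Fix $v\in C_c^\infty(0,\infty)$. For small $h$ the control $hv$ is admissible, and*
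$$z(t)=z^0+hz^{(1)}(t)+h^2z^{(2)}(t)+O(h^3),$$
*uniformly for $0\le t\le\infty$ and locally uniformly in $\ell^0$. The coefficients are locally Lipschitz in $\ell^0$. Moreover $c^{(1)}=0$, $\ell^{(1)}(\infty)=-2(\int v)\,\mathcal M(\ell^0)\ell^0$, and*
$$2a\cdot\dot c^{(2)}(t)=\int_0^t\!\!\int u^{(1)}(s)\otimes u^{(1)}(s):\nabla w_{t-s}\,dx\,ds .\tag{2.5}$$

**Proof.** On the unit ball of $\|\cdot\|_*$, the equations for $z$ define a Lipschitz map $u\mapsto z\in L^\infty(0,\infty)$. By (2.1), the right side of (2.2) is then a contraction on a ball of radius $C|h|$. Its fixed point satisfies $\|u-hu^{(1)}\|_*=O(h^2)$.

Now expand (2.3). The bracket and its first two derivatives in $z$ are bounded by $C\kappa(t-s)$. The second line equals $-h^2\int\varphi_i\,\mathcal B(u^{(1)}\otimes u^{(1)})\,dx+O(h^3(1+t)^{-3/2})$. This gives the expansion, its regularity, and the formula for $\ell^{(1)}$.

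By (2.4), the first line contributes $O(h\sup|c-c^0|)$ to $c$. Hence $c-c^0=O(h^2)$, that contribution is $O(h^3)$, and (2.5) follows. ⋄

When $\int v=0$, we write $Z_v(\ell^0)=z^{(2)}(\infty)$ and $D_v(\ell^0)=c^{(2)}(\infty)$.

Fix $z^0$, $\varepsilon>0$ and $L_1>|\ell^0|$, and let $\mathcal A=\{z:2r<|\ell|<L_1\}$. Consider the admissible controls with $|v|\le\varepsilon$ whose trajectories stay in $\mathcal A$ on $[0,\infty]$. Let $\mathcal R$ be the set of their endpoints $z(\infty)$, and let $\mathcal K$ be its closure in $\mathcal A$.

**Lemma 2.2.**

(a) *Within $\mathcal A$, the set $\mathcal K$ is invariant in both directions under the flow $c'=0$, $\ell'=\mathcal M(\ell)\ell$.*

(b) *If $\int v=0$, $z\in\mathcal K$ and $h$ is small, then $\mathcal K$ contains a point $z+h^2Z_v(\ell)+O(h^3)$. The estimate is locally uniform in $\ell$.*

(c) *Every $z\in\mathcal K$ is a limit of points of $\mathcal R$ with the same value of $|\ell|$.*

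**Proof.** Let $z\in\mathcal R$ be reached by a control $v_0$, with velocity $u_0$. Apply $v_0+hv(\cdot-\tau)$ with $\tau$ large. Put $u^\tau=u_0(\tau+\cdot)$ and seek the velocity after time $\tau$ as $u^\tau+w$.

The equation for $w$ is (2.2) with the additional term $-\mathcal B(u^\tau\otimes w+w\otimes u^\tau)$. By (2.1), this linear operator has norm $O(\tau^{-1/2})$. The equations for the parts start within $O(\tau^{-1/2})$ of $z$, and are perturbed by a velocity with $\int_0^\infty\|u^\tau\|_\infty\,dt=O(\tau^{-1/2})$.

Thus the contraction of Lemma 2.1 persists for $|h|\le h_0$ and large $\tau$, where $h_0$ does not depend on $v_0$. The new endpoint lies in $\mathcal R$ and is continuous in $h$. As $\tau\to\infty$, it tends to the endpoint produced by $hv$ from $z$ with the fluid at rest.

The latter endpoint is continuous in $z$, so it lies in $\mathcal K$ whenever $z$ does. This proves (b). Taking $\int v=\pm1$ and using Euler polygons gives (a).

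For (c), take a point of $\mathcal R$ within $\eta$ of $z$, and apply $hv$ with $\int v=1$ and $|h|\le C\eta$. Since $\ell\cdot\mathcal M(\ell)\ell>0$, the intermediate value theorem gives the required length. ⋄

## 3. The thrust of a long swimmer

Let $W^\circ$ be the Stokeslet with force $a$, and let $Y^\circ=P(e\delta)$. Away from the origin, $W^\circ$ is biharmonic and $Y^\circ$ is harmonic. Both are even. They are homogeneous of degrees $2-d$ and $-d$, except for a term $\mathrm{const}\cdot a\log|x|$ in $W^\circ$ when $d=2$. For $\omega>0$ put
$$\lambda=i\omega,\qquad\rho=(\lambda-\Delta)^{-1}\varphi,\qquad U=P(\rho e),\qquad Y=Y^\circ*\varphi,\qquad W=W^\circ*\varphi .$$
Let $\mathbf U=U(\cdot-z_1^0)-U(\cdot-z_2^0)$ and $\mathbf W=W(\cdot-z_1^0)+W(\cdot-z_2^0)$. The *thrust* in direction $a$ is
$$Q_a(\omega,\ell^0)=\operatorname{Re}\int\mathbf U\otimes\overline{\mathbf U}:\nabla\mathbf W\,dx .$$

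**Lemma 3.1.** *For $\int v=0$,*
$$a\cdot D_v(\ell)=\frac{|\ell|^2}{2\pi}\int_0^\infty|\hat v(\omega)|^2\,Q_a(\omega,\ell)\,d\omega .\tag{3.1}$$
*These numbers determine $Q_a(\cdot,\ell)$. For fixed $\omega$, the function $Q_a$ is real-analytic on $\{|\ell|>2r\}$.*

**Proof.** Integrate (2.5) over $t>0$, use $\int_0^\infty\nabla w_t\,dt=\nabla\mathbf W$, and apply Plancherel's theorem in time. This gives (3.1). Replacing $v$ by $v+v(\cdot-s)$ shows that these numbers determine the cosine transform of $|\hat v|^2Q_a\in L^1$, and hence $Q_a$.

The explicit dependence of $Q_a$ on $e$ is polynomial, so we may freeze $e$. Take $z_2^0=0$ and $z_1^0=\ell+\eta$. Substitute $x\to x+\chi(x)\eta$, where $\chi\in C_c^\infty$ equals $1$ near $\overline{B_r(\ell)}$ and $0$ near $\overline{B_r(0)}$. Each argument of $U$ or $\nabla W$ now depends on $\eta$ only where it is separated from $\overline{B_r(0)}$. There these fields extend holomorphically to a neighborhood of fixed width, with the same decay. The integral is therefore analytic in $\eta$. ⋄

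Write $[V,V']=(V\cdot\nabla)V'-(V'\cdot\nabla)V$. For real $\varrho$ and $V=P(\varrho e)$,
$$(V\cdot\nabla)V-\tfrac12\nabla|V|^2=(V\cdot\nabla\varrho)e-(e\cdot V)\nabla\varrho .$$
Hence $\int V\otimes V:\nabla\mathbf W=\int\varrho\,e\cdot[V,\mathbf W]$. Apply this to the real and imaginary parts of $\mathbf U$. With $U^\pm=U(\cdot\pm Le)$ and $W^\pm=W(\cdot\pm Le)$, we obtain
$$Q_a(\omega,Le)=\sum_\pm\operatorname{Re}\int\bar\rho\;e\cdot[\,U-U^\pm,\;W+W^\pm]\,dx .\tag{3.2}$$
By the same identity, adding one constant vector to both $W^\pm$ does not change (3.2). When $d=2$, we use this to remove the term in $\log L$ from $W^\pm$.

The function $\rho$ decays exponentially, and
$$\lambda U=Y+e\Delta\rho-\nabla(e\cdot\nabla\rho).\tag{3.3}$$
Up to exponentially small errors, we may therefore restrict (3.2) to $|x|\le L/2$ and replace $U^\pm$ by $\lambda^{-1}Y(\cdot\pm Le)$. Taylor's formula then gives, for fixed $\omega$ and uniformly in unit vectors $e,a$,
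$$Q_a(\omega,Le)\sim\sum_{N\ge0}A_N(\omega;e,a)\,L^{-N}\qquad(L\to\infty).$$
Each $A_N$ is polynomial in $(e,a)$.

To describe $A_N$, let $W_N(x)$ and $Y_N(x)$ be the coefficients of $L^{-N}$ in $\sum_\pm W^\pm(x)$ and $\sum_\pm Y(x\pm Le)$. They are biharmonic polynomials. Put
$$\alpha(V)=\operatorname{Re}\int\bar\rho\,e\cdot[U,V],\qquad\beta(V)=\operatorname{Re}\,\lambda^{-1}\!\int\bar\rho\,e\cdot[V,W],$$
$$H(x)=\sum_\pm\int\varphi(y)\,e\cdot[Y,W](y\pm x)\,dy .$$
Let $h_{j,N}$ be the coefficient of $L^{-N}$ in $(\Delta^jH)(Le)$. For each $N$, only finitely many $h_{j,N}$ are nonzero.

For a polynomial $q$ we have $\int\bar\rho q=\sum_j\bar\lambda^{-j-1}\int\varphi\,\Delta^jq$. Therefore
$$A_N=\mathbf 1_{N=0}\,Q^0+\alpha(W_N)-\beta(Y_N)-\sum_{j\text{ even}}(-1)^{j/2}\,h_{j,N}\,\omega^{-j-2},\tag{3.4}$$
where $Q^0=2\operatorname{Re}\int U\otimes\bar U:\nabla W$.

Introduce the moments
$$m_n(\xi)=\frac1{n!}\int(y\cdot\xi)^n\varphi(y)\,dy,\qquad m_0=1,\quad m_1=0 .$$
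Since $\hat\varphi$ is entire, $S\ne-S$ exactly when some odd moment is nonzero. In Sections 3–5 we assume this. We let $k\ge3$ be the least odd index with $m_k\ne0$, and write $m=m_k$.

At infinity, $W\sim\sum(-1)^nm_n(\nabla)W^\circ$, and likewise for $Y$. In the resulting expansion of $H$, a term containing moments of orders $n,n',n''$ has parity $(-1)^{n+n'+n''+1}$. Since $H$ is even, only odd values of $n+n'+n''$ survive. The leading term of $H$ is thus $2\mathcal L_am$, where
$$\mathcal L_am=m(\nabla)\big(e\cdot[Y^\circ,W^\circ]\big)-e\cdot[m(\nabla)Y^\circ,W^\circ]-e\cdot[Y^\circ,m(\nabla)W^\circ].\tag{3.5}$$
It is homogeneous of degree $1-2d-k$. No logarithms occur in $H$: a constant added to $W$ changes the integral defining $H$ by an odd function of $x$.

**Lemma 3.2.** *As $\omega\to0$, each $A_N$ is a polynomial in $1/\omega$ plus $O(\omega^{-8})$. For even $j\ge8$, the coefficient of $\omega^{-j-2}$ vanishes if $N<2d-1+k+2j$. It equals $\pm2\,(\Delta^j\mathcal L_am)(e)$ if $N=2d-1+k+2j$.*

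**Proof.** We have $\|\rho\|_2+\|U\|_{H^1}\le C/\omega$, so $Q^0=O(\omega^{-2})$. By (3.4), it suffices to prove
$$\int\bar\rho\,w\,q\,dx=O(\omega^{-7})$$
when $q$ is a homogeneous biharmonic polynomial and $w$ is a component of $U$, $\nabla U$, $W$ or $\nabla W$. The region $|x|\le2r$ contributes $O(\omega^{-2})$.

Outside that region, $\bar\rho=E*\varphi$ and $w=E'*\varphi$. Here $E$ is radial, and by (3.3), $E'$ is a combination of derivatives of order at most three of radial functions. For $|x|\ge r$ and $\omega\le1$,
$$|\nabla^nE|\le C_n\omega^{-1}|x|^{-n}e^{-\sqrt\omega|x|/2},\qquad|\nabla^nE'|\le C_n\omega^{-1}|x|^{1-n}.$$

Let $b=\deg q$. If $b\ge6$, expand $E(x-y)E'(x-y')$ in $(y,y')$ through order $b-6$. On each sphere $|x|=\mathrm{const}$, the Taylor terms are polynomials in $x$ of degree at most $b-3$. They are orthogonal to $q$, which contains only spherical harmonics of degrees $b$ and $b-2$.

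The remainder, multiplied by $q$, is bounded by $C\omega^{-2}|x|^6e^{-\sqrt\omega|x|/4}$. If $b\le5$, this bound holds without any expansion. Its integral is $O(\omega^{-7})$. ⋄

**Lemma 3.3.** *Suppose that $Q_{a_n}(\cdot,L_ne_n)\equiv0$, where $L_n\to\infty$ and the unit vectors $e_n,a_n$ tend to $e,a$. Then, for every $N$, the function $A_N(\cdot;e,a)$ lies in the span of the functions $A_{N'}(\cdot;e',a')$ with $N'<N$ and $e',a'$ arbitrary. In particular, $(\Delta^j\mathcal L_am)(e)=0$ for all even $j\ge8$.*

**Proof.** The span is finite-dimensional. If it did not contain $A_N(\cdot;e,a)$, some finite combination of point evaluations in $\omega$ would annihilate the span and take the value $1$ on that function. On $Q_{a_n}(\cdot,L_ne_n)$, this functional would equal $L_n^{-N}(1+o(1))$, a contradiction. The last assertion follows from Lemma 3.2. ⋄

## 4. 2-D case. Proof of Theorem 2

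Choose coordinates with $e=(1,0)$. Write $\zeta=x_1+ix_2$ and $\partial=\partial_\zeta$, and regard $a$ as a complex number. Then
$$m(\nabla)=\sum_{n=0}^k\mu_n\,\partial^n\bar\partial^{\,k-n},\qquad\mu_{k-n}=\bar\mu_n .$$
If $V=(\partial_2\psi,-\partial_1\psi)$ and $V'$ has stream function $\psi'$, then
$$e\cdot[V,V']=-2(\partial-\bar\partial)\langle\psi,\psi'\rangle,\qquad\langle\psi,\psi'\rangle=\partial\psi\,\bar\partial\psi'-\bar\partial\psi\,\partial\psi' .$$
Up to linear terms, the stream functions of $Y^\circ$ and $W^\circ$ are $ig/4\pi$ and $-\operatorname{Im}(\bar a\Psi)/8\pi$, where
$$g=1/\zeta-1/\bar\zeta,\qquad\Psi=\zeta\log|\zeta|^2 .$$
For $\zeta\ne0$,
$$m(\nabla)\Psi=-(k-2)!\,\big(\mu_k\zeta^{1-k}+\mu_1\bar\zeta^{\,1-k}\big)+(k-1)!\,\mu_0\,\zeta\bar\zeta^{-k}.\tag{4.1}$$
We shall test the thrust with the following complex numbers:
$$\gamma_0=\mu_1-k\bar\mu_0,\qquad\gamma_1=\mu_2-2\mu_1+\bar\mu_1,$$
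$$\gamma_n=\mu_{n+1}-\mu_n+\bar\mu_n-\bar\mu_{n-1}\quad(2\le n\le k-2),$$
$$\Lambda=(1-2^{1-k})\big(\bar\mu_0+(k+5)\mu_0\big)-\big(1+(k-2)2^{1-k}\big)\mu_1 .$$

### 4.1. The poles of high order

**Lemma 4.1.** *If $(\Delta^j\mathcal L_am)(e)=0$ for infinitely many $j$, then $\operatorname{Re}(\bar a\gamma_n)=0$ for all $n$.*

**Proof.** The function $\mathcal L_am$ is a nonzero real multiple of $\operatorname{Re}\big(\bar a(\partial-\bar\partial)\Xi\big)$, where
$$\Xi=m(\nabla)\langle g,\Psi\rangle-\langle m(\nabla)g,\Psi\rangle-\langle g,m(\nabla)\Psi\rangle,$$
$$\langle g,\Psi\rangle=-|\zeta|^{-2}-\bar\zeta^{-2}(1+\log|\zeta|^2).$$
Put $T_n=\partial^n\bar\partial^{\,k-n}|\zeta|^{-2}$ and $X=\mu_0(\bar\partial^{\,k+1}\bar\zeta^{-1})\log|\zeta|^2$. Modulo the harmonic function $\bar\zeta^{-k-2}$, the three terms of $\Xi$, without their signs, are
$$X+\sum_{n\ge1}\mu_nT_{n-1}-\sum_{n\ge0}\mu_nT_n,\qquad X-(k+1)\mu_kT_k,\qquad\mu_1T_1-\mu_0T_0+\mu_kT_{k-1}.$$
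Thus $\Xi=\sum b_nT_n$ modulo that function, with
$$b_0=\mu_1,\qquad b_1=\mu_2-2\mu_1,\qquad b_n=\mu_{n+1}-\mu_n\ \ (2\le n\le k-2),$$
$$b_{k-1}=-\mu_{k-1},\qquad b_k=k\mu_k .$$
Notice that $\gamma_n=b_n-b_{k-n}$. Use this formula to define $\gamma_{k-1}$ and $\gamma_k$, and put $\gamma_{-1}=\gamma_{k+1}=0$. For $j\ge1$,
$$\Delta^j(\partial-\bar\partial)\Xi\,\big|_{\zeta=1}=\frac{4^j}2\sum_{n=0}^{k+1}(\gamma_{n-1}-\gamma_n)\,(j+n)!\,(j+k+1-n)! .$$
The terms with indices $n$ and $k+1-n$ coincide.

For $0\le n\le(k+1)/2$, the polynomial $(j+n)!\,(j+k+1-n)!/(j!)^2$ has zero set $\{-1,\dots,-(k+1-n)\}$. These sets are strictly nested, so the polynomials are linearly independent. Hence $\operatorname{Re}\big(\bar a(\gamma_{n-1}-\gamma_n)\big)=0$ for every $n$. Since $\gamma_{-1}=0$, the lemma follows. ⋄

### 4.2. The simple pole

The numbers $\gamma_n$ can all vanish, for instance when $m(\xi)=\xi_1^3$. We therefore need one more coefficient.

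**Lemma 4.2.** *As $\omega\to0$, we have $A_N=o(1/\omega)$ for $N\le k$, and*
$$A_{k+1}=\omega^{-1}\operatorname{Re}\big(\bar a\,(C_k\Lambda+C_k'\gamma_0)\big)+o(1/\omega),$$
*with real constants $C_k\neq0$ and $C_k'$.*

**Proof. Step 1: the order of the singularity.** For $N\le k+1$, the last sum in (3.4) vanishes. Also
$$|Q^0|\le2\|U\|_3^2\,\|\nabla W\|_3=O(\omega^{-2/3}),$$
because the kernel of $(\lambda-\Delta)^{-1}$ has $L^3$ norm $C\omega^{-1/3}$.

Let $W_N^\circ,Y_N^\circ$ be the polynomials $W_N,Y_N$ corresponding to $\varphi=\delta$. They vanish for odd $N$. For even $N$ they are homogeneous of degrees $N$ and $N-2$. We have $W_N=\sum_n(-1)^nm_n(\nabla)W_N^\circ$, and likewise for $Y_N$. From now on $N$ is even.

Put $s=|\xi|^2$ and $f(s)=(s+\lambda)^{-1}$. Both $\alpha(W_N)$ and $\beta(Y_N)$ are real parts of sums of integrals $\int q\bar\rho\,w$, where $q$ is a homogeneous polynomial. The transform $\hat w$ equals $\sigma\hat\varphi f$ for $\alpha$ and $\lambda^{-1}\sigma\hat\varphi$ for $\beta$, with $\sigma$ a homogeneous rational function. In the terms containing $m_n(\nabla)$,
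$$\deg\sigma-\deg q=n+1-N .$$

By the Leibniz rule, $\widehat{q\bar\rho}=\sum_j\overline{f^{(j)}}\,\mathsf D_j\hat\varphi$. The differential operator $\mathsf D_j$ has polynomial coefficients of degree at most $j$, and changes homogeneity by $2j-\deg q$. Apply Plancherel's theorem and integrate over circles first:
$$\alpha(W_N)=\sum_j\int_0^\infty F_j(s)\,s^j\operatorname{Re}\big(\overline{f^{(j)}}f\big)\,ds,\qquad\beta(Y_N)=\sum_j\int_0^\infty F_j^*(s)\,s^j\operatorname{Re}\big(\lambda^{-1}\overline{f^{(j)}}\big)\,ds .\tag{4.2}$$
The sums are finite. The functions $F_j,F_j^*$ are real, independent of $\omega$, and $O(s^{1/2})$ at infinity.

The nonintegrable symbol of $W$ causes no difficulty here. Truncating it to $|\xi|>\eta$ changes $W$ by a constant and by a term that vanishes as $\eta\to0$. Constants do not contribute to $\beta(Y_N)$. Indeed, $Y_N$ is harmonic and $\nabla Y_N^\circ$ is odd, so
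$$\int\bar\rho\,\nabla Y_N=\bar\lambda^{-1}\iint\varphi(x)\varphi(y)\,\nabla Y_N^\circ(x-y)\,dx\,dy=0 .$$

Expand the two factors $\hat\varphi$ at the origin. Their terms of degrees $n',n''$ contribute a multiple of $s^{(n+n'+n''+1-N)/2}$ to $F_j$ and $F_j^*$. This contribution is zero if $n+n'+n''$ is even, since the integrand is then odd on the circle. Otherwise, a nonzero contribution requires one of the indices to be at least $k$. Hence
$$F_j(s)=s^{(k+1-N)/2}\big(c_j+O(s)\big),\qquad F_j^*(s)=s^{(k+1-N)/2}\big(c_j^*+O(s)\big).$$
The constants come only from the triple $(k,0,0)$ and its permutations.

Both weights multiplying $F_j$ and $F_j^*$ in (4.2) are bounded by $C/(s^2+\omega^2)$. A term $O(s)$ thus contributes $O(|\log\omega|)$. This proves the assertion for $N\le k$.

**Step 2: reduction to Gaussian integrals.** Let $N=k+1$. The weights are even in $s$, and residues give
$$\int_0^\infty s^j\operatorname{Re}\big(\overline{f^{(j)}}f\big)ds=\frac{(-1)^jj!\,\pi}{2^{j+1}\omega},\qquad\int_0^\infty s^j\operatorname{Re}\big(\lambda^{-1}\overline{f^{(j)}}\big)ds=\frac{(-1)^jj!\,\pi}{2\omega}.$$
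If $f$ is replaced by $e^{-s/4}$ and $\lambda^{-1}$ by $1$, these integrals become $4(-1)^jj!\,2^{-j-1}$ and $4(-1)^jj!$. Consequently
$$A_{k+1}=\frac\pi{4\omega}\,\alpha^G-\frac\pi{8\omega}\,\beta^G+O(|\log\omega|).$$
Here $\alpha^G,\beta^G$ are obtained from $\alpha(W_{k+1}),\beta(Y_{k+1})$ by making those two replacements, and by summing over the three ways of replacing one occurrence of $\varphi$ by $-m(\nabla)\delta$ and the other two by $\delta$.

**Step 3: evaluation of $\alpha^G$.** Put $\tau=|\zeta|^2$ and $G=e^{-\tau}$, and integrate with respect to $dx/\pi$. Let $\Phi(\tau)$ be the smooth radial solution of $\partial\bar\partial\Phi=G$, so that $\Phi''(\tau)=-\int_0^1\theta e^{-\theta\tau}d\theta$. Set $\psi_0=(\partial-\bar\partial)\Phi$ and
$$I(\psi,\psi';\Pi)=\int\Big(\partial\bar\partial\psi\,\langle\psi',\Pi\rangle+\partial\bar\partial\psi'\,\langle\psi,\Pi\rangle\Big).$$
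The term of degree $k+2$ in the Taylor series of $\Psi(1+\zeta)$ is
$$\Pi=-\frac{\zeta^{k+2}}{(k+1)(k+2)}+\frac{\bar\zeta^{\,k+2}}{k+2}-\frac{\zeta\bar\zeta^{\,k+1}}{k+1}.$$
Then $\alpha^G$ is a nonzero real multiple of $\operatorname{Re}(\bar aJ)$, where
$$J=I(m(\nabla)\psi_0,\psi_0;\Pi)+\tfrac12I(\psi_0,\psi_0;m(\nabla)\Pi).$$
We have
$$m(\nabla)\psi_0=\big(\mu_k\partial^{k+1}+\dots+(\mu_0-\mu_1)\partial\bar\partial^{\,k}-\mu_0\bar\partial^{\,k+1}\big)\Phi,$$
$$m(\nabla)\Pi=\tfrac{k!}2\Big(-\mu_k\zeta^2+\big((k+1)\mu_0-\mu_1\big)\bar\zeta^2-2\mu_0\zeta\bar\zeta\Big).$$

Only terms of total angular frequency zero contribute to $J$. For these, integration by parts produces no boundary terms and gives
$$I(\psi,\psi';\Pi)=\int\big(\bar\partial\psi\,\bar\partial\psi'\,\partial^2\Pi-\partial\psi\,\partial\psi'\,\bar\partial^2\Pi\big).$$
The term in $\zeta\bar\zeta$ therefore drops out. Conjugating all three arguments replaces $I$ by $-\bar I$, so four integrals suffice:
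$$
\begin{aligned}
I_1&=I(\partial^{k+1}\Phi,\partial\Phi;\zeta^{k+2})=-(k+2)(k+1)\int_0^\infty\tau^ke^{-2\tau}d\tau=-(k+2)!\,2^{-k-1},\\
I_2&=I(\partial^{k+1}\Phi,\bar\partial\Phi;\zeta^{k+1}\bar\zeta)=k(k+1)\int_0^1\frac{(k+1)!\,\theta\,d\theta}{(1+\theta)^{k+2}}=(k+1)!\,\big(1-(k+2)2^{-k-1}\big),\\
I_3&=I(\partial^k\bar\partial\Phi,\partial\Phi;\zeta^{k+1}\bar\zeta)=k(k+1)\int_0^\infty\big((k-1)\tau^{k-1}-\tau^k\big)e^{-2\tau}d\tau=(k+1)!\,(k-2)2^{-k-1},\\
I_4&=I(\partial\Phi,\partial\Phi;\zeta^2)=1 .
\end{aligned}
$$
Thus
$$J=-\frac{\mu_kI_1}{(k+1)(k+2)}-\frac{\mu_0I_1}{k+2}-\frac{\mu_0I_2+(\mu_0-\mu_1)I_3}{k+1}+\frac{k!}4\big(\mu_1-\mu_k-(k+1)\mu_0\big)I_4=-\frac{k!}4\Lambda .$$

**Step 4: evaluation of $\beta^G$.** The stream function of $Y_{k+1}^\circ$ is a real multiple of $i(\zeta^k-\bar\zeta^k)$, and $m(\nabla)Y_{k+1}^\circ=0$. Put $B=\zeta^{k-1}\bar\partial+\bar\zeta^{\,k-1}\partial$. Then $\beta^G$ is a real multiple of $\operatorname{Re}(\bar aJ^*)$, where
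$$J^*=\int\Big(m(\nabla)(\partial-\bar\partial)G\cdot B\Psi+(\zeta-\bar\zeta)G\cdot B\,m(\nabla)\Psi\Big).$$
In the second term, $\nabla m(\nabla)\Psi$ is a homogeneous distribution of degree $-k$, tested against a function vanishing to order $k$ at the origin. We may therefore use (4.1).

Since $B\Psi=\zeta^k/\bar\zeta+\bar\zeta^{\,k-1}(1+\log\tau)$, the first term equals $k!\,\mu_k+(k-1)!\,(\mu_0-\mu_1)$. The second equals $-(k-1)!\,\mu_0$. Hence $J^*=-(k-1)!\,\gamma_0$. ⋄

### 4.3. Nondegeneracy of the thrust

**Lemma 4.3.** *Let $m\ne0$ be a real homogeneous polynomial of odd degree $k\ge3$.*

(a) *If all $\gamma_n$ vanish, then $\mu_0$ is real and nonzero, and $\Lambda\ne0$.*

(b) *For some direction $e$, the numbers $\gamma_n$ and $\Lambda$ span $\mathbb C$ over $\mathbb R$.*

**Proof.** (a) The imaginary parts of the equations give $\operatorname{Im}\mu_1=-k\operatorname{Im}\mu_0$ and
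$$\operatorname{Im}\mu_n=(2n-1)\operatorname{Im}\mu_1\qquad(1\le n\le k-1).$$
Since $\mu_{k-1}=\bar\mu_1$, all $\mu_n$ are real. The real parts then give $\mu_1=\dots=\mu_{k-1}=k\mu_0$. Hence $\mu_0\ne0$, and
$$\Lambda=\big(6-2^{1-k}(k^2-k+6)\big)\mu_0\ne0 ,$$
because $k^2-k+6\le3\cdot2^{k-1}$.

(b) Rotating $e$ by an angle $\vartheta$ multiplies $\mu_n$ by $\exp(i(k-2n)\vartheta)$. A trigonometric polynomial in $\vartheta$ that contains some frequency but not its opposite cannot be real for all $\vartheta$.

If $\mu_0\ne0$, then $\bar\gamma_0\Lambda$ contains the frequency $2k$ and not $-2k$.

Otherwise, let $n$ be the least index with $\mu_n\ne0$, so that $1\le n\le(k-1)/2$. Then $\gamma_{n-1}=\mu_n$, and $\bar\gamma_{n-1}\gamma_n$ differs from $\bar\mu_n^2+\bar\mu_n\mu_{n+1}$ by a real number. These two terms have frequencies $-2(k-2n)$ and $-2$. They do not cancel: if their frequencies agree, then $\mu_{n+1}=\bar\mu_n$. ⋄

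**Lemma 4.4.** *Let $v$ range over the functions in $C_c^\infty(0,\infty)$ with mean zero.*

(a) *There is $L_0$ such that, whenever $|\ell|>L_0$, some $D_v(\ell)$ is nonzero.*

(b) *For a dense set of $\ell$ in $\{|\ell|>2r\}$, the vectors $D_v(\ell)$ span $\mathbb R^2$.*

**Proof.** In the situation of Lemma 3.3, Lemmas 4.1 and 4.2 give
$$\operatorname{Re}(\bar a\gamma_n)=0\ \text{ for all }n,\qquad\operatorname{Re}(\bar a\Lambda)=0 .\tag{4.3}$$
If (a) failed, Lemma 3.1 and compactness of the circle would give (4.3) for some $e$ and all $a$. This contradicts Lemma 4.3(a).

For (b), choose $e$ as in Lemma 4.3(b). Then (4.3) holds for no unit vector $a$. So for some large $L$, the two components of $Q(\cdot,Le)$ are linearly independent functions of $\omega$. Their determinant at two suitable frequencies is nonzero. By Lemma 3.1 it is analytic in $\ell$, hence nonzero on a dense set, and (b) follows. ⋄

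### 4.4. Proof of Theorem 2

**Step 1: the reduced system.** Take $L_1>\max(L_0,|\ell^0|)$. Each integral curve of $\mathcal M(\ell)\ell$ meets every circle $|\ell|=L>2r$ exactly once. Label these curves smoothly by $\theta\in\mathbb S^1$. By Lemma 2.2(a), $\mathcal K$ is the preimage of a closed set $\mathcal K'$ of pairs $(c,\theta)$.

For each $v$ with mean zero and each $L\in(2r,L_1)$, the field $Z_v$ on $|\ell|=L$ induces a Lipschitz field $(D(\theta),\Theta(\theta))$ on $\mathbb R^2\times\mathbb S^1$. Let $\mathcal C$ consist of all finite combinations of these fields with nonnegative Lipschitz coefficients depending on $\theta$. By Lemma 2.2(b) and Euler polygons, $\mathcal K'$ is forward invariant under every field in $\mathcal C$.

By Lemma 4.4, at every $\theta$ some field has $D\ne0$. At a dense set of $\theta$, the vectors $D(\theta)$ span $\mathbb R^2$.

By Lemma 2.2(a) and (c), it suffices to prove that $\mathcal K'$ is unbounded. Suppose that it is bounded. Its projection $\Sigma$ on $\mathbb S^1$ is then closed.

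**Step 2: the swimmer can turn all the way around.** If $\theta\in\Sigma$ and a field in $\mathcal C$ has $\Theta(\theta)=0$, then $D(\theta)=0$. Otherwise its flow would carry $c$ to infinity. This has two consequences at each $\theta\in\Sigma$:

- Some field has $\Theta(\theta)\ne0$.
- If both signs of $\Theta(\theta)$ occur, then all vectors $D(\theta)$ are collinear. Indeed, combining two fields of opposite signs shows that they have the same ratio $D/\Theta$.

Take $\theta_0\in\Sigma$. Orient the circle so that $\theta_0$ belongs to the open set $O$ on which some field has $\Theta>0$.

Suppose that $O\ne\mathbb S^1$, and let $\theta_1$ be the first point after $\theta_0$ outside $O$. By a partition of unity, each compact subarc of $[\theta_0,\theta_1)$ is traversed by a field in $\mathcal C$. Hence $[\theta_0,\theta_1]\subset\Sigma$. Some field must then have $\Theta(\theta_1)<0$. Both signs occur on an interval just before $\theta_1$, so the vectors $D$ are collinear on that interval. This contradicts Step 1. Thus $O=\mathbb S^1$.

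**Step 3: some full turn moves the center.** Choose $(D,\Theta)\in\mathcal C$ with $\Theta>0$ everywhere. Let $(D',\Theta')\in\mathcal C$, let $\eta\ge0$ be smooth, and let $s\ge0$ be small. The field $(D,\Theta)+s\eta(D',\Theta')$ turns around the circle indefinitely. Since $\mathcal K'$ is bounded, the displacement per turn must vanish:
$$\oint\frac{D+s\eta D'}{\Theta+s\eta\Theta'}\,d\theta=0 .$$
Differentiating at $s=0$ gives $\oint\eta\,(D'\Theta-D\Theta')\,\Theta^{-2}d\theta=0$ for every $\eta\ge0$. Hence $D'=D\Theta'/\Theta$. The vectors $D'(\theta)$ are therefore collinear at every $\theta$, which again contradicts Step 1. ⋄

## 5. 3-D case. Proof of Theorem 3

**Lemma 5.1.** *Let $d=3$, and let $m$ be a homogeneous polynomial of odd degree $k\ge3$. If $(\Delta^j\mathcal L_em)(e)=0$ for infinitely many $j$, then the average of $m$ over rotations about $e$ is zero. In particular, $m(e)=0$.*

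**Proof. Step 1: reduction to the axisymmetric case.** Put $b=k+5$, an even number. We have a finite expansion $\mathcal L_em=|x|^{-b}\sum\mathcal Y_n(x/|x|)$ in spherical harmonics of even degree. On the unit sphere, $\Delta^j$ multiplies the term of degree $n$ by
$$4^j\Big(\frac{b+n}2\Big)_j\Big(\frac{b-n-1}2\Big)_j ,$$
where $(\cdot)_j$ is the rising factorial.

The ratio of this factor to its value for $n=0$ is a rational function of $j$. Its zeros are integers, and it has exactly $n/2$ poles, all at half-integers. The sets of poles are nested, so these functions are linearly independent.

Thus $\mathcal Y_n(e)=0$ for every $n$. This means that the average of $\mathcal L_em$ over rotations about $e$ vanishes. The operator $\mathcal L_e$ commutes with those rotations. It remains to prove that it is injective on axisymmetric polynomials of degree $k$.

**Step 2: stream functions.** Take $e=(1,0,0)$, and use the variables $x_1$ and $\sigma=|x|^2/2$. An axisymmetric solenoidal field without swirl has a stream function $\psi$, with $e\cdot V=\psi_\sigma$ and $x\cdot V=-\psi_{x_1}$. Then
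$$e\cdot[V,V']=-\partial_\sigma\langle\psi,\psi'\rangle,\qquad\langle\psi,\psi'\rangle=\psi_{x_1}\psi'_\sigma-\psi_\sigma\psi'_{x_1}.$$
Up to nonzero constants, $Y^\circ$ and $W^\circ$ have stream functions
$$g=(x_1^2-|x|^2)|x|^{-3},\qquad\Psi=(x_1^2-|x|^2)|x|^{-1}.$$
The Laplacian of the field of $\Psi$ is $-2$ times the field of $g$.

All functions involved are combinations of the linearly independent monomials $x_1^n|x|^{-q}$. We keep only the highest power of $x_1$. To this accuracy, the Cartesian derivative $\partial_1$, the Laplacian and the bracket act as follows:
$$\partial_1(x_1^n|x|^{-q})\simeq-q\,x_1^{n+1}|x|^{-q-2},\qquad\Delta(x_1^n|x|^{-q})\simeq q(q-1-2n)\,x_1^n|x|^{-q-2},$$
$$\langle x_1^n|x|^{-q},\,x_1^{n'}|x|^{-q'}\rangle=(n'q-nq')\,x_1^{n+n'-1}|x|^{-q-q'-2}.$$
In particular, $\langle g,\Psi\rangle\simeq4x_1^3|x|^{-6}$.

**Step 3: injectivity.** The axisymmetric operators $m(\nabla)$ have the basis $\Delta^s\partial_1^{k-2s}$, $0\le s\le(k-1)/2$. We show that the image of the element with index $s$ has degree exactly $k-2s+3$ in $x_1$. The images are then linearly independent.

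For $s=0$, formula (3.5) gives, up to a nonzero factor, the leading coefficient
$$2^{k+1}(k+2)!-(2k+1)!!\,(3k+4)-(2k-1)!!\,(4-k)=2^{k+1}(k+2)!-(2k-1)!!\,(6k^2+10k+8).$$
This is positive, because $(2k-1)!!<2^kk!/3$ for $k\ge3$.

For $s=1$, put $n=k-2$. The middle term of (3.5) vanishes. Up to a nonzero factor, the leading coefficient is
$$2^{n+2}(n+3)!-2n\,(2n+1)!!>0 .$$

For $s\ge2$, only the first term of (3.5) remains. Its leading term is a nonzero multiple of that of $\Delta^s\partial_1^{k-2s}(x_1^3|x|^{-8})$. The factors $q(q-7)$ and $-q$ that occur are nonzero, since $q\geq8$ is even. ⋄

**Proof of Theorem 3.** (a) Choose $e$ with $m(e)\ne0$. By Lemmas 3.3 and 5.1, $Q_e(\cdot,Le)\not\equiv0$ for all large $L$. By analyticity, the thrust is nontrivial for all $\ell$ outside a null set. For such $\ell^0$, Lemma 3.1 provides $v$ with $D_v(\ell^0)\ne0$. Lemma 2.2(b) then gives a point of $\mathcal K$ with $c\ne c^0$. Parts (a) and (c) of that lemma give a stroke with $c(\infty)\ne c^0$.

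(b) Let $e=\ell^0/|\ell^0|$. The polynomial $m$ is nonzero and equals its own average over rotations about $e$. Hence $D_v(Le)\ne0$ for some $L$ and $v$. Take $L_1>\max(L,|\ell^0|)$.

By symmetry and uniqueness, $\ell$ remains on the ray through $e$. Use Lemma 2.2(a) to reach the length $L$. Then alternate Lemma 2.2(b), with a fixed small $h$, and Lemma 2.2(a), which restores that length. Each cycle translates $c$ by the same nonzero vector. So $c$ is unbounded on $\mathcal K$, and we conclude by Lemma 2.2(a) and (c). ⋄

## 6. Proof of Theorem 4

A tilde marks the quantities associated with $\tilde S$. By Lemma 2.1, $z^{(1)}=\tilde z^{(1)}$ and $z^{(2)}=\tilde z^{(2)}$ on $[0,T]$.

**Step 1: the first order.** By (2.3), equality of the first-order terms gives
$$(K-\tilde K)(t,0)\,\ell=(K-\tilde K)(t,\ell)\,\ell\qquad(0<t<T,\ \ell\in\mathcal O).$$
By analyticity this holds for all $\ell$. The right side is $o(|\ell|)$ at infinity and the left side is linear, so both vanish.

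Take the divergence in $\ell$. Since $K$ is divergence-free, we obtain $\operatorname{tr}K=\operatorname{tr}\tilde K$. Now $\operatorname{tr}K=(d-1)e^{t\Delta}(\varphi*\check\varphi)$, so the two shapes have the same $\varphi*\check\varphi$.

Suppose that $S\ne\tilde S$. Let $k\ge2$ be the least index for which $m:=m_k-\tilde m_k$ is nonzero. The moments of order $k$ of the two convolutions differ by $(1+(-1)^k)m$. Hence $k$ is odd.

**Step 2: the second order.** Formula (2.5) can be written
$$a\cdot\dot c^{(2)}(t)=L^2\iint_{0<s'<s<t}v(s)v(s')\,\Gamma(t-s,s-s')\,ds'\,ds,$$
$$\Gamma(t,\tau)=t\int_0^1\!\!\int y_{\theta t}\otimes y_{\theta t+\tau}:\nabla^{\rm sym}w_{(1-\theta)t}\,dx\,d\theta .$$
By polarization, $\Gamma=\tilde\Gamma$ for $t+\tau<T$.

For complex $t$ in a sector around the positive axis, $y_t$ is analytic and bounded in $L^2$. In the same sector, $\nabla w_t$ is analytic in $L^\infty$ with norm $O(|t|^{-1/2})$. Hence $\Gamma$ is analytic on $(0,\infty)^2$, and $\Gamma=\tilde\Gamma$ everywhere.

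It follows that $D_v=\tilde D_v$ on $\mathcal O$ for all $v$ with mean zero. By Lemma 3.1, $Q=\tilde Q$ on $\mathcal O$, and then on all of $\{|\ell|>2r\}$.

**Step 3: the contradiction.** We now have $A_N=\tilde A_N$ for every $N$. The leading term of $H-\tilde H$ is $2\mathcal L_am$. By (3.4) and the bound proved in Lemma 3.2,
$$(\Delta^j\mathcal L_am)(e)=0\qquad\text{for all }e,\ a\text{ and all even }j\ge8 .$$
If $d=3$, Lemma 5.1 gives $m=0$, a contradiction. If $d=2$, Lemmas 4.1 and 4.3(a) show that $\mu_0$ is real and nonzero for every direction $e$. This is impossible, since rotating $e$ multiplies $\mu_0$ by $\exp(ik\vartheta)$. ⋄

## 7. Illustrating examples

**Example 7.1: regular polygons.** Let $S$ be a regular polygon with $n$ sides. If $n$ is even, the swimmer cannot move its center of mass. If $n$ is odd, it can travel arbitrarily far from every initial position. This holds for every odd $n$, although the polygons converge to a disc and their first nonzero odd moment has order at least $n$.

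**Example 7.2: exceptional positions in 3-D.** Let $S$ be a right prism over an equilateral triangle, with $\ell^0$ along its axis. The configuration is invariant under rotation by $2\pi/3$ about the axis. It is also invariant under the reflection that exchanges the two parts. These symmetries fix only the point $c^0$, so uniqueness gives $c(t)=c^0$ for every control, although $S\ne-S$. By Theorem 3(a), the same swimmer can move from almost every other position. A swimmer made of two circular cones pointing along the link can travel arbitrarily far, by Theorem 3(b).

**Example 7.3: what the convective term reveals.** A triangle $S$ and its reflection $-S$ have the same $\varphi*\check\varphi$. In a nonstationary Stokes fluid, the two swimmers have identical trajectories under every control. In a Navier–Stokes fluid, Theorem 4 distinguishes them using arbitrarily small controls on an arbitrarily short time interval.
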